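# How Slow Must the Slow Sampler Be? Tight Bounds for Policy Gradient on Fast/Slow Solution Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caramanis, Fotakis, Kalavasis, Kontonis and Tzamos (NeurIPS 2023) showed that policy gradient trains a compact solution sampler to near-optimality in polynomially many steps. They add two devices to an exponential family: an entropy regularizer, and a "slow" mixture component whose parameter is scaled down by a factor $\rho$. We determine what each device contributes.

For Max-Cut on $n$ vertices and every $\rho\ge(\log n)/n$, the best annealing schedule needs $\exp(\Theta(\rho n))$ bounded-size gradient steps in the worst case. Polynomial convergence is therefore possible exactly when $\rho=O((\log n)/n)$. The lower bound holds on a planar graph, with exact gradients, from the uniform initialization, and for any number of mixture components. Throughout this time the sampler cuts barely half of the edge weight, although almost all of it can be cut.

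In contrast, the regularizer can be deleted. After a linear normalization of the features, the mixture alone gives polynomial convergence for every problem in their framework.

## 1 Introduction

One way to attack a combinatorial problem is to parameterize a distribution over its solutions and improve the expected cost by policy gradient [BPL+16]. Caramanis et al. [CFK+23] proved a convergence theorem for this approach. Their sampler is built from an exponential family $\phi_w$, on which plain gradient descent can stall. They repair it by adding an entropy regularizer and by sampling from the *fast/slow mixture* $(1-\beta)\phi_w+\beta\phi_{\rho w}$.

Their work leaves open how much of this repair is needed. For Max-Cut, their analysis takes $\rho=O(n^{-4})$. Their experiments succeed with $\rho=0.03$ and a regularization weight that is lowered gradually. One might hope that patient annealing allows a constant $\rho$ in general, or makes the mixture unnecessary.

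We show that it does not, and we find the dependence of the training time on $\rho$. We then show that the regularizer is the device that can be removed.

### 1.1 Our Framework

A weighted graph on $n$ vertices is a vector $c\ge0$, indexed by pairs $i<j$, with $\|c\|_1=1$. For $s\in\{\pm1\}^n$ let $x(s)=(-s_is_j)_{i<j}$, so that $\mathrm{cut}(s)=(1+c\cdot x(s))/2$. Define
$$\phi_w(s)\propto e^{w\cdot x(s)},\qquad \Sigma(w)=\mathrm{Cov}_{\phi_w}(x),\qquad H(w)=\mathbf E_{\phi_w}\log\phi_w .$$

For a finitely supported distribution $\pi$ on $(0,1]$, the solution generator is $\mathbf E_{t\sim\pi}\,\phi_{tw}$. Its regularized loss is
$$\mathcal L_{\lambda,\pi}(w)=\mathbf E_{t\sim\pi}\Big[-\mathbf E_{\phi_{tw}}[c\cdot x]+\tfrac{\lambda}{t}H(tw)\Big].$$
Differentiating as in [CFK+23] gives
$$\nabla\mathcal L_{\lambda,\pi}(w)=\mathbf E_{t\sim\pi}[\,t\,\Sigma(tw)]\,(\lambda w-c).\tag{1}$$

When $\pi$ has mass $1-\beta$ at $1$ and mass $\beta$ at $\rho$, these are the generator and loss of [CFK+23] for a prior supported on one graph, up to rescaling the step size and $\lambda$. Below, $\bar\eta\in(0,1]$ is an absolute constant fixed in Appendix B.

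**Definition 1 (Annealed Run).** Let $\rho\in(0,1]$. A *$\rho$-annealed run* is a sequence
$$w_0=0,\qquad w_{k+1}=\chi_k\big(w_k-\eta_k\nabla\mathcal L_{\lambda_k,\pi_k}(w_k)\big),$$
where $\lambda_0\ge\lambda_1\ge\dots\ge0$, $\ 0\le\eta_k\le\bar\eta/(1+\lambda_k)$, $\ \chi_k\in[0,1]$, and $\pi_k$ is supported in $[\rho,1]$. Its sampler at step $k$ is $\mathbf E_{t\sim\pi_k}\phi_{tw_k}$.

All these choices may depend on the graph and on the trajectory. The factors $\chi_k$ cover weight decay and projection onto Euclidean balls centered at $0$. The case $\rho=1$ is the exponential family without a mixture.

**Question 1.** *For which $\rho$ can an annealed run reach a near-optimal sampler in polynomially many steps? Is the regularizer needed at all?*

### 1.2 Our Results

**Our Contributions.**

- We prove an $\exp(\Omega(\rho n))$ lower bound for beating a random cut by a constant (Theorem 1).
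- We give a schedule that matches it, up to the constant in the exponent and a polynomial factor (Theorem 2).
- We recover the guarantee of [CFK+23] without a regularizer (Theorem 3).

**Theorem 1 (Lower Bound).** *There is an absolute constant $c_\star>0$ with the following property. For every $\delta\in(0,1/5]$ and $n\ge1/(c_\star\delta^2)$, there is a weighted planar graph on $n$ vertices with maximum cut $1-\delta$ such that, for every $\rho\in(0,1]$, every $\rho$-annealed run and every $k$ with*
$$k+1\le\exp(c_\star\delta^2\rho n),$$
*the sampler at step $k$ satisfies*
$$\mathbf E[\mathrm{cut}(s)]\le\tfrac12+\delta\qquad\text{and}\qquad\Pr[\mathrm{cut}(s)>\tfrac12+\delta]\le e^{-c_\star\delta^2n}.$$

By the second inequality, keeping the best of polynomially many samples does not help.

**Theorem 2 (Upper Bound).** *Let $\epsilon\in(0,1)$ and $\rho\in(0,1]$. For the fast/slow mixture with $\beta=\epsilon/2$, there is a $\rho$-annealed run, with a schedule independent of the graph, whose expected cut is within $\epsilon$ of the maximum after $O\big(n^5\rho^{-1}\epsilon^{-3}\big)\cdot e^{4\rho n/\epsilon}$ steps.*

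Let $T_\epsilon(n,\rho)$ be the least $T$ such that every $n$-vertex graph admits a $\rho$-annealed run whose expected cut comes within $\epsilon$ of the maximum by step $T$. This quantity is nondecreasing in $\rho$. Taking $\delta<1/4-\epsilon/2$ in Theorem 1 gives the following.

**Corollary 1.** *Fix $\epsilon\in(0,1/2)$. For $\rho\ge(\log n)/n$ we have $\log T_\epsilon(n,\rho)=\Theta_\epsilon(\rho n)$. In particular, $T_\epsilon(n,\rho)$ is polynomial in $n$ if and only if $\rho=O((\log n)/n)$.*

**Remark 1 (Scope of the Lower Bound).** Theorem 1 concerns exact gradients, the uniform initialization and non-increasing $\lambda_k$. Some bound on the step size is necessary. Since $\Sigma(0)=I$, a single step of size $n/\epsilon$ without a mixture lands on $nc/\epsilon$, which is $\epsilon$-optimal. For bounded $\lambda_k$ we allow constant steps, whereas the analysis of [CFK+23] uses inverse-polynomial ones.

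Our last result is stated in the general setting of [CFK+23]. There is a finite solution space $S$, a prior $\mathcal R$ over instances $I$, and a cost $L(s;I)$. Write $\mathrm{opt}=\mathbf E_I\min_sL(s;I)$.

**Assumption 1 (Structured Features [CFK+23]).** There are feature vectors $z=z(I)$ and $x=x(s)$ with $\|z\|\le D_{\mathcal I}$ and $\|x\|\le D_S$. The cost is $L(s;I)=z^\top Mx$ for an unknown matrix with $\|M\|_F\le C_M$. Under the uniform distribution on $S$, $\mathrm{Cov}(x)\succeq\alpha I$.

Given transformed features $\tilde z,\tilde x$, put $\phi_W(s\mid I)\propto\exp(\tilde z^\top W\tilde x)$. Let $\mathcal L(W)$ be the expected cost of $(1-\beta)\phi_W+\beta\phi_{\rho W}$, with no regularizer.

**Theorem 3 (No Regularizer Is Needed).** *Under Assumption 1, for every prior $\mathcal R$ and $\epsilon\in(0,1)$, there are invertible linear maps $z\mapsto\tilde z$, $x\mapsto\tilde x$ and numbers $\beta,\rho,B,\eta,T$, none depending on $M$, such that:*

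1. *$1/\beta,\ 1/\rho,\ B,\ 1/\eta$ and $T$ are at most $\mathrm{poly}(D_{\mathcal I},D_S,C_M,1/\alpha,\log|S|,1/\epsilon)$.*
2. *Every first-order stationary point of $\mathcal L$ on the ball $\|W\|_F\le B$ has $\mathcal L(W)\le\mathrm{opt}+\epsilon$.*
3. *From any point of this ball, projected stochastic policy gradient on $\mathcal L$, with step size $\eta$ and one cost query per step, satisfies $\mathbf E\,\mathcal L(W_T)\le\mathrm{opt}+\epsilon$.*

The linear maps whiten the features. For Max-Cut on one graph the features are already white, so no change is needed. As in [CFK+23], we count gradient steps, and drawing the samples may be computationally hard.

### 1.3 Related Work

**Policy Gradient Dynamics.** The closest work is [CFK+23]. It motivates the mixture by a discussion of vanishing gradients and by experiments, but proves no lower bound for this generator. Li, Wei, Chi and Chen [LWCC21] prove an exponential lower bound for unregularized tabular softmax policy gradient. They also use exact gradients, uniform initialization and bounded steps. Their obstacle is a long horizon, whereas our problem has a single round.

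Entropy regularization gives linear convergence with problem-dependent constants [MXSS20, CSS26]. Labbi et al. [LTMM26] obtain polynomial guarantees by replacing the softmax. For unregularized log-linear policies, Mei et al. [MDA+23] and Lin et al. [LMA+25] prove convergence under ordering conditions on the features. The latter paper also shows that a chosen initialization can fail when rewards are exactly linear. Theorem 3 needs neither an ordering condition nor a good initialization.

**Annealing.** Gradient descent on an entropy-regularized cost with decreasing weight is known in physics as variational neural annealing [HIW+21]. Mode collapse in variational inference, and the effect of annealing on it, have been analyzed for Gaussian mixtures [SGL24, FLG26].

Two ideas behind our instance are classical. Summing out intermediate spins creates a temperature-dependent coupling [Fis59], and first-order phase transitions obstruct tempered Markov chains [BR04]. Those arguments do not bound the dynamics studied here. Our samples are exact, and the parameter is free to leave the curve of Gibbs measures.

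## 2 The Hard Instance

**The Book Graph.** There are $N=n-2$ *page* vertices $1,\dots,N$ and two *spine* vertices $n-1,n$. The spine edge has weight $\delta$. Each page vertex is joined to both spine vertices by edges of weight $(1-\delta)/(2N)$. Put
$$\sigma=s_{n-1}s_n,\qquad Z=-\frac{s_n}{\sqrt N}\sum_{i\le N}s_i,\qquad\gamma=\frac{1-\delta}{\sqrt N}.$$
Then
$$c\cdot x(s)=-\delta\sigma+\gamma\,\mathbf 1[\sigma=1]\,Z.\tag{2}$$
Every cut that separates the spine has value $(1+\delta)/2$. The maximum cut keeps the spine together and has value $1-\delta$.

**Three Parameters.** The automorphisms of the graph have three orbits on pairs: the spine, the spine–page pairs and the page–page pairs. Call $w$ *symmetric* if it is constant on each orbit, and write the three values as $J$, $a/(2\sqrt N)$ and $-\kappa/N$. Then
$$w\cdot x(s)=-J\sigma+a\,\mathbf 1[\sigma=1]\,Z+\kappa\,\frac{Z^2-1}{2}.\tag{3}$$

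With $\omega^2=2N/(N-1)\le3$, the numbers $(J,\ a/\sqrt2,\ \kappa/\omega)$ are orthonormal coordinates on the symmetric subspace. The vector $c$ is symmetric, with $(J,a,\kappa)=(\delta,\gamma,0)$.

For symmetric $w$, the matrix $\Sigma(tw)$ commutes with the automorphisms. Hence every iterate of an annealed run is symmetric. By (3), these iterates can be sampled in polynomial time, so the difficulty lies entirely in the optimization.

## 3 Optimization Landscape

This section is informal. The regularized minimizer is $c/\lambda$, and there the log-odds of the good event $\sigma=1$ equal
$$-\frac{2\delta}{\lambda}+N\log\cosh\frac{1-\delta}{\lambda N}.$$
As $\lambda$ decreases, this falls to $-\Theta(\delta^2n)$. It becomes positive only when $J=\delta/\lambda$ reaches $\Theta(\delta^2n)$. The cut is constant on $\sigma=-1$, so learning requires the good event. On the way, a component at scale $t$ sees that event with probability $e^{-\Theta(tJ)}$. This suggests a time of $\exp(\Theta(\delta^2\rho n))$. A proof must also exclude trajectories that do not follow the minimizers.

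**Obstacle I: Couplings on Non-Edges.** The graph has no page–page edges, but gradient descent moves $\kappa$ anyway. A constant value $\kappa>1$ would align the pages and could open a shortcut. A sudden drop in $\lambda$ may instead push $\kappa$ far below zero, where perturbation estimates fail.

**Solution I: Charging the Motion to the Spine.** When $\lambda J\ll\delta$, we show that any growth of $a$ or of a positive $\kappa$ comes with a much larger growth of $J$. For negative $\kappa$ we use a theorem of Laguerre. It implies that $Z$ is distributed as a sum of independent variables, however negative $\kappa$ is.

**Obstacle II: Errors Have Exponential Time to Accumulate.** When $\lambda J$ is comparable to $\delta$, the reward and the regularizer can nearly cancel. Then $J$ need not grow, and the charging argument fails.

**Solution II: A One-Sided Potential.** The iterate may lag arbitrarily far behind $c/\lambda$, so we measure only how far it overshoots. We show that this distance stays small under a step of each individual component. All our constraints are convex, so they survive mixing, projection and lowering $\lambda$.

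**Why the Regularizer Can Go.** Suppose the reward has variance $V$ under the fast component. Its gradient has inner product $V$ with the reward matrix, as observed in [CFK+23]. Its inner product with the current parameter is only $O(\sqrt V\log|S|)$, because log-probabilities have standard deviation $O(\log|S|)$. Relative to a distant target in the reward direction, the fast gradient is therefore either helpful or negligible. With white features, the slow gradient points at that target.

## 4 A Trapping Region

Let $\kappa_0,K,\theta$ be absolute constants fixed in the appendices, with $\theta\le\kappa_0$. Set
$$\nu=K\gamma^2/\delta,\qquad\lambda^\star=4\nu/\kappa_0,\qquad J^\star=\theta\delta^2/\gamma^2\ \ge\ \theta\delta^2N.$$
In orthonormal coordinates, let $\mathcal C=\{y:y_1\le0,\ y_2\le0,\ y_3=0\}$. For $\lambda\ge0$, let $\mathcal K_\lambda$ be the set of symmetric $w$ satisfying:

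- **(R1)** $\|\lambda w-c\|_2\le\|c\|_2$.
- **(R2)** $0\le a\le576\,\gamma J/\delta$.
- **(R3)** $\kappa\le\kappa_0/2+24\,\gamma^2J/\delta^2$.
- **(R4)** If $\lambda\ge\lambda^\star$, then $\mathrm{dist}(\lambda w-c,\mathcal C)\le\nu$.

The set $\mathcal K_\lambda$ is convex and contains $0$, and $J\ge0$ on it. Conditions (R1) and (R4) place $\lambda w$ in convex sets containing $0$. Hence $\mathcal K_\lambda\subseteq\mathcal K_{\lambda'}$ whenever $0\le\lambda'\le\lambda$.

**Proposition 1 (Trapping).** *Let $\delta\le1/5$ and $\theta\delta^2N\ge1$. Let $w\in\mathcal K_\lambda$ have $J\le J^\star$. For $t\in(0,1]$ and $0\le h\le\bar\eta/(1+\lambda)$, put $w^+=w-h\Sigma(tw)(\lambda w-c)$. Then:*

1. *$w^+\in\mathcal K_\lambda$.*
2. *$J^+\le J+e^{-tJ/2}$.*
3. *Under $\phi_{tw}$, we have $\mathbf E[\mathrm{cut}]\le\frac12+\delta$ and $\Pr[\mathrm{cut}>\frac12+\delta]\le e^{-\kappa_0\delta^2N}$.*

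The proof is in Appendix B.

*Proof of Theorem 1.* Take $c_\star=\theta/4$. Since $N\ge n/2$, we have $\theta\delta^2N\ge1$ and $c_\star\delta^2n\le J^\star/2$. We show by induction, for $k+1\le e^{\rho J^\star/2}$, that
$$w_k\in\mathcal K_{\lambda_k}\qquad\text{and}\qquad e^{\rho J_k/2}\le k+1.$$
Both hold for $k=0$. If they hold for such a $k$, then $J_k\le J^\star$.

By (1), $w_{k+1}$ is a convex combination of $0$ and points $w^+$ from Proposition 1, with $t\in[\rho,1]$ and $h=\eta_kt$. Thus $w_{k+1}\in\mathcal K_{\lambda_k}\subseteq\mathcal K_{\lambda_{k+1}}$ and $J_{k+1}\le J_k+e^{-\rho J_k/2}$. Since $e^u\le1+2u$ on $[0,1]$,
$$e^{\rho J_{k+1}/2}\le e^{\rho J_k/2}\big(1+\rho e^{-\rho J_k/2}\big)\le k+2 .$$
This completes the induction. Part 3 of the proposition now applies to every component of the sampler at step $k$. ∎

## 5 Conclusion

The slow component is the essential part of the fast/slow generator. For annealed runs on Max-Cut, it must be hotter than the fast component by a factor of order $n/\log n$, and that factor suffices. With a polynomially larger factor, the regularizer can be dropped. Our proofs do not settle the following.

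**Open Question 1.** *Does Theorem 1 persist under sampling noise, or for schedules that raise $\lambda$ again? What is the largest $\rho$ that gives polynomial convergence for Max-Cut without a regularizer?*

## A Preliminaries and Notation

If $\phi\propto e^{F}$ on a finite set $S$, then $\mathbf E_\phi F$ equals $\log\sum_se^{F(s)}$ minus the entropy of $\phi$. Therefore
$$\mathbf E_\phi F\ge\max F-\log|S|.\tag{4}$$

We use one external result.

**Fact (Laguerre; see [CC04]).** *If a real polynomial $\sum_ju_j\xi^j$ has only real zeros and $0<q\le1$, then so does $\sum_ju_jq^{j^2}\xi^j$.*

Under the uniform distribution, $Z$ is a normalized sum of $N$ independent signs. Let $\mu_{a,\kappa}$ be its law reweighted by $e^{aZ+\kappa Z^2/2}$, and let $A(a,\kappa)=\log\mathbf E_{\rm unif}\,e^{aZ+\kappa Z^2/2}$. Primes denote derivatives in $a$, which are the cumulants of $\mu_{a,\kappa}$. Define
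$$m=A',\qquad v=A'',\qquad b=\mathrm{Cov}_{\mu_{a,\kappa}}(Z,Z^2/2)=mv+A'''/2,$$
$$d=\tfrac12\big(\mathbf E_{\mu_{a,\kappa}}Z^2-\mathbf E_{\mu_{0,\kappa}}Z^2\big)=\int_0^ab(u,\kappa)\,du .$$

**Lemma 1 (Moments).** *There are absolute constants $\kappa_0\in(0,1/8]$, $N_0$ and $C$ such that the following hold for $N\ge N_0$ and $0\le a\le\kappa_0\sqrt N$.*

*(i) If $\kappa\le\kappa_0$, then*
$$v\le2,\qquad0\le m\le2a,\qquad A(a,\kappa)-A(0,\kappa)\le a^2,$$
$$0\le b\le2m+N^{-1/2},\qquad0\le d\le1+m^2/2,\qquad\mathrm{Var}_{\mu_{a,\kappa}}(Z^2/2)\le C(1+m^2).$$

*(ii) If $|\kappa|\le\kappa_0$, then also*
$$v\ge\tfrac12,\qquad b\le2a,\qquad a^2/4\le d\le a^2,\qquad\mathrm{Var}_{\mu_{0,\kappa}}(Z^2/2)\ge\tfrac14 .$$

*Proof.* First let $|\kappa|\le\kappa_0$. The map $z(u)=\sqrt N\tanh(u/\sqrt N)$ is 1-Lipschitz, so $u=a+\kappa z(u)$ has a solution with $|u|\le2a$. Put $Y=Z-z(u)$. Then $aZ+\kappa Z^2/2$ equals $uZ+\kappa Y^2/2$ plus a constant.

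Under the product measure proportional to $e^{uZ}$, the variable $Y$ is a centered sum of independent terms. It has variance in $[1-4\kappa_0^2,1]$ and fourth cumulant $O(1/N)$. By Hoeffding's inequality, $\Pr[|Y|>r]\le2e^{-r^2/2}$. Since $|e^{\kappa Y^2/2}-1|\le\kappa_0Y^2e^{Y^2/16}$, reweighting by $e^{\kappa Y^2/2}$ changes each of the first four moments of $Y$ by $O(\kappa_0)$. For small $\kappa_0$ and large $N_0$, we conclude that
$$0.9\le A''\le1.1,\qquad|A''''|\le0.1$$
throughout the stated range of $a$.

The function $A$ is even in $a$. Integrating gives $0.9a\le m\le1.1a$ and $|A'''|\le0.1a$. Hence $0.76a\le b\le1.26a\le2m$ and $0.38a^2\le d\le0.63a^2$. At $a=0$ we have $\mathrm{Var}(Z^2/2)=(A''''+2v^2)/4\ge1/4$. This proves (ii).

Next let $\kappa\le0$ be arbitrary, and write $Z=(2j-N)/\sqrt N$. Up to rescaling the variable, the generating polynomial of $j$ is proportional to $\sum_j\binom Njq^{j^2}\xi^j$ with $q=e^{2\kappa/N}\le1$. Its zeros are real by the Fact, and negative because its coefficients are positive. So $j$ is distributed as a sum of $N$ independent Bernoulli variables. It follows that
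$$v\le1,\qquad|A'''|\le2/\sqrt N,\qquad|A''''|\le4/N.$$
Thus $0\le m\le a$ and $b\le m+N^{-1/2}$. Also $\mathbf E[Z\mid|Z|]=|Z|\tanh(a|Z|)$ is nondecreasing in $|Z|$. Chebyshev's association inequality gives $b\ge0$, and hence $d\ge0$.

In both cases $v\le2$, which gives $A(a,\kappa)-A(0,\kappa)\le a^2$ and $d\le(v+m^2)/2\le1+m^2/2$. Finally, $\mathrm{Var}(Z^2/2)\le2m^2v+(A''''+3v^2)/2\le C(1+m^2)$. ∎

## B The Proof of Proposition 1

We choose $K$ large, then $\bar\eta$ small, then $\theta$ small. The letter $C$ denotes absolute constants that do not depend on these three choices.

### B.1 The Update and Basic Bounds

From (R2), (R3) and $J\le J^\star$ we get $a^2\le576^2\theta J$, $\ \gamma a\le576\,\theta\delta$ and $\kappa\le\kappa_0/2+24\theta$. Also $\gamma^2\le1/N\le\theta\delta^2$. For small $\theta$, it follows that $N\ge N_0$ and
$$a^2\le J,\qquad\gamma a\le\delta/8,\qquad a\le\kappa_0\sqrt N/2,\qquad\kappa\le\kappa_0,\tag{5}$$
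$$\gamma^2\le\delta^2/72,\qquad\nu\le\gamma/2,\qquad\lambda^\star J^\star\le\delta/144.\tag{6}$$

From now on $m,v,b,d$ are evaluated at $(ta,t\kappa)$, where Lemma 1(i) applies. Under $\phi_{tw}$, the law of $Z$ is $\mu_{ta,t\kappa}$ given $\sigma=1$, and $\mu_{0,t\kappa}$ given $\sigma=-1$. We mark these laws by the subscripts $+$ and $-$.

Put $\tau=tJ$, $\ p=\Pr[\sigma=1]$ and $q=p(1-p)$. By (5), $(ta)^2\le\tau$, so
$$\frac p{1-p}=e^{-2\tau+A(ta,t\kappa)-A(0,t\kappa)}\le e^{-\tau}.$$
Consequently,
$$p\le\min(\tfrac12,e^{-\tau}),\qquad q\ge p/2,\qquad m^2\le4\tau,\qquad\gamma m\le\delta/4.\tag{7}$$

Let $\Gamma$ be the covariance matrix of $(-\sigma,\ \mathbf 1[\sigma=1]Z,\ Z^2/2)$. Conditioning on $\sigma$ gives
$$\Gamma=q\,gg^\top+\begin{pmatrix}0&0&0\\0&pv&pb\\0&pb&V\end{pmatrix},\qquad g=(-2,m,d)^\top,\tag{8}$$
where $V=p\,\mathrm{Var}_+(Z^2/2)+(1-p)\mathrm{Var}_-(Z^2/2)$. In orthonormal coordinates, $\Sigma(tw)$ acts as $\mathsf S=\Delta\Gamma\Delta$ with $\Delta=\mathrm{diag}(1,\sqrt2,\omega)$.

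Set
$$G=g\cdot(\delta-\lambda J,\ \gamma-\lambda a,\ -\lambda\kappa)=-2\delta+2\lambda J+\gamma m-\lambda(am+\kappa d).$$
The update is then
$$\begin{aligned}J^+&=J-2hqG,\\a^+&=a+2h\,[\,qGm+pv(\gamma-\lambda a)-\lambda\kappa pb\,],\\\kappa^+&=\kappa+\omega^2h\,[\,qGd+pb(\gamma-\lambda a)-\lambda\kappa V\,].\end{aligned}\tag{9}$$

**Condition (R1).** Lemma 1(i) and (7) give $V\le C$ and $\mathrm{tr}\,\mathsf S\le C+Ce^{-\tau}(1+\tau)^2\le C$. For small $\bar\eta$, therefore,
$$0\preceq h\lambda\mathsf S\preceq I,\qquad\omega^2h\lambda V\le1.\tag{10}$$
The residual $y=\lambda w-c$ becomes $y^+=(I-h\lambda\mathsf S)y$. So (R1) is preserved.

**Part 2.** By (R1) and (6), $\|y\|^2\le\delta^2+\gamma^2/2\le2\delta^2$. Also $\|g\|\le C(1+\tau)$. Hence
$$q|G|\le C\delta e^{-\tau/2},\qquad|J^+-J|\le Ch\delta e^{-\tau/2}.\tag{11}$$
This proves Part 2 for small $\bar\eta$.

**The sign of $a^+$.** We have $m\le2a$ and $v\le2$. The term $-\lambda\kappa pb$ is nonnegative if $\kappa\le0$. Otherwise it is at least $-2\lambda a$, by Lemma 1(ii). With (11), this gives $a^+\ge a(1-Ch(1+\lambda))\ge0$.

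**Part 3.** By (2) and (7), $\mathbf E[c\cdot x]=\delta(1-2p)+\gamma pm\le2\delta$. This bounds the expected cut.

A cut larger than $\frac12+\delta$ requires $\sigma=1$ and $\gamma Z>3\delta$, and hence $Z-m>2\delta/\gamma$. Take $u=\kappa_0\delta/\gamma\le\kappa_0\sqrt N/4$. By (5), $A''\le2$ on $[ta,ta+u]$, so $\mathbf E_+e^{u(Z-m)}\le e^{u^2}$. Markov's inequality bounds the probability by
$$e^{u^2-2u\delta/\gamma}\le e^{-\kappa_0\delta^2/\gamma^2}\le e^{-\kappa_0\delta^2N}.$$

It remains to verify (R4), (R3) and the upper bound in (R2) for $w^+$.

### B.2 The One-Sided Potential

**Lemma 2.** *If $\lambda\ge\lambda^\star$, then $\mathrm{dist}(y^+,\mathcal C)\le\nu$.*

*Proof.* Here $y=(\lambda J-\delta,\ (\lambda a-\gamma)/\sqrt2,\ \lambda\kappa/\omega)$. Condition (R4) gives $|\kappa|\le2\nu/\lambda\le\kappa_0/2$, so Lemma 1(ii) applies.

Split $y=o-l$ into an overshoot and a lag:
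$$o=(\max(y_1,0),\max(y_2,0),y_3),\qquad l=(\max(-y_1,0),\max(-y_2,0),0).$$
Then $\|o\|=\mathrm{dist}(y,\mathcal C)\le\nu$, $\ 0\le l_1\le\delta$ and $0\le l_2\le\gamma$.

By (8), $\mathsf S_{12}=-2\sqrt2\,qm\le0$. Together with (10), this shows that the first two coordinates of $(I-h\lambda\mathsf S)l$ are nonnegative. Its third coordinate is $-h\lambda\zeta$, where $\zeta=(\mathsf Sl)_3$. Therefore
$$\mathrm{dist}(y^+,\mathcal C)\le\|o-h\lambda(\mathsf So-\zeta e_3)\|.\tag{12}$$

We next bound $\mathsf S$ from below. For $\xi\in\mathbb R^3$, Cauchy–Schwarz gives $\mathrm{Var}_+(\xi_2Z+\xi_3Z^2/2)\ge(v\xi_2+b\xi_3)^2/v$. Hence
$$\xi^\top\Gamma\xi\ge\frac p2(-2\xi_1+m\xi_2+d\xi_3)^2+\frac p2(v\xi_2+b\xi_3)^2+\frac18\xi_3^2.$$
The three linear forms are triangular, with $v\ge1/2$, $\ m,b\le2\sqrt\tau$ and $d\le\tau$. By back-substitution, $\|\xi\|^2$ is at most $C(1+\tau)^2$ times the sum of their squares. Since the diagonal entries of $\Delta$ are at least 1, the least eigenvalue $s_0$ of $\mathsf S$ satisfies
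$$s_0\ge\frac{p}{C(1+\tau)^2}.$$
The last square alone gives $\mathsf S\succeq e_3e_3^\top/8$, and so $(\mathsf S^{-1})_{33}\le8$.

To bound $\zeta$, use $\Gamma_{31}=-2qd$ and $\Gamma_{32}=qmd+pb$. By (R2) and (5), $ta\le576\gamma\tau/\delta$ and $(ta)^2\le\tau$. Thus
$$|\zeta|\le Cp\big[\delta(ta)^2+\gamma\,ta\,(1+(ta)^2)\big]\le Cp\,\frac{\gamma^2}\delta(1+\tau)^2.$$
It follows that
$$\frac{8\zeta^2}{s_0}\le C\frac{\gamma^4}{\delta^2}\,e^{-\tau}(1+\tau)^6\le\nu^2,$$
where the last inequality is the choice of $K$.

Finally, put $r=\zeta\mathsf S^{-1}e_3$. By (10), $(h\lambda\mathsf S)^2\preceq h\lambda\mathsf S$. The square of the right side of (12) is therefore
$$\begin{aligned}\|o-h\lambda\mathsf S(o-r)\|^2&\le\|o\|^2-2h\lambda\,o^\top\mathsf S(o-r)+h\lambda\,(o-r)^\top\mathsf S(o-r)\\&=\|o\|^2-h\lambda\,o^\top\mathsf So+h\lambda\,\zeta^2(\mathsf S^{-1})_{33}\\&\le(1-h\lambda s_0)\nu^2+h\lambda s_0\nu^2=\nu^2.\end{aligned}$$
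This proves the lemma. ∎

### B.3 The Case $\lambda J>\delta/144$

By (6), $\lambda>\lambda^\star$. Lemma 2 gives $|\kappa^+|\le\kappa_0/2$ and $\lambda a^+\le\gamma+\sqrt2\nu\le2\gamma$. By (11), for small $\bar\eta$,
$$\lambda J^+\ge\delta/144-C\bar\eta\delta\ge\delta/288.$$
Hence $a^+\le576\,\gamma J^+/\delta$. So (R2) and (R3) hold for $w^+$.

### B.4 The Case $\lambda J\le\delta/144$

By (R1) and (6),
$$(\lambda\kappa/\omega)^2\le\delta^2+\gamma^2/2-(\delta-\lambda J)^2\le\gamma^2/2+2\delta\lambda J\le\delta^2/48.$$
Thus $\lambda|\kappa|\le\delta/4$.

We claim that $am+\kappa d\ge-|\kappa|/2$. For $\kappa\ge0$ the left side is nonnegative. For $\kappa<0$, put $F=aZ+\kappa Z^2/2$. The law $\mu_{ta,t\kappa}$ is the tilt of the uniform law by $e^{tF}$, and this tilt cannot decrease the mean of $F$. So
$$am+\kappa d=\mathbf E_+F-\mathbf E_-[\kappa Z^2/2]\ge\mathbf E_{\rm unif}F=\kappa/2.$$

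With (7), the claim gives $G\le-2\delta+\delta/72+\delta/4+\delta/8\le-\delta$. By (9),
$$J^+-J\ge hp\delta.\tag{13}$$

Using $b\le2m+N^{-1/2}$ in (9), we obtain
$$a^+-a\le2hp\Big[-\frac{\delta m}2+2\gamma+\frac\delta4\big(2m+N^{-1/2}\big)\Big]\le6hp\gamma\le\frac{6\gamma}\delta(J^+-J).$$
So (R2) is preserved.

If $\kappa\ge0$, Lemma 1(ii) and (13) give
$$\kappa^+-\kappa\le\omega^2hp\Big[-\frac{\delta(ta)^2}8+2\gamma\,ta\Big]\le\frac{24hp\gamma^2}\delta\le\frac{24\gamma^2}{\delta^2}(J^+-J).$$
If $\kappa<0$, then (7), (9) and (10) give
$$\kappa^+\le\kappa(1-\omega^2h\lambda V)+3h\gamma p(2m+1)\le Ch\le\kappa_0/2.$$
In both cases (R3) is preserved. This completes the proof of Proposition 1. ∎

## C The Proof of Theorem 2

For every $w$ and $s$ we have $\phi_w(s)\ge e^{-2\|w\|_1}2^{-n}$. Since $\mathrm{Var}(F)=\min_u\mathbf E(F-u)^2$ and $\Sigma(0)=I$, and since $\|x(s)\|_2\le n$,
$$e^{-2\|w\|_1}I\preceq\Sigma(w)\preceq n^2I.\tag{14}$$

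Let $B=\lceil(n+2)/\epsilon\rceil$. The run has stages $j=1,\dots,nB$. Stage $j$ uses
$$\lambda=n/j,\qquad\eta=\frac{\bar\eta}{(1+\lambda)n^2},\qquad\chi=1.$$
We ensure that stage $j$ ends with $\|w-jc/n\|_2\le1/n$. For $j=0$ this holds at the initial point.

Since $\|c\|_2\le1$, stage $j$ starts within distance $2/n$ of its target $c/\lambda=jc/n$. By (1), each step multiplies $w-c/\lambda$ by
$$I-\eta\lambda\big[(1-\beta)\Sigma(w)+\beta\rho\,\Sigma(\rho w)\big].$$
By (14) this matrix has norm at most 1. So the distance stays at most $2/n$, and $\|w\|_1\le B+2$ throughout.

Also $\eta\lambda\ge\bar\eta/(n^2(1+B))$. Applying (14) to $\rho w$ now bounds the norm of the matrix by
$$1-\frac{\bar\eta\beta\rho}{n^2(1+B)}\,e^{-2\rho(B+2)}.$$
Hence $O\big(n^2Be^{2\rho B}/(\beta\rho)\big)$ steps halve the distance. There are $nB$ stages, and $2\rho B\le4\rho n/\epsilon+2$. This gives the stated number of steps.

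At the end $\|w-Bc\|_1\le1$. By (4), $\mathbf E_{\phi_w}[c\cdot x]\ge\max_sc\cdot x(s)-(n+2)/B$. The expected cut of the mixture is therefore within $(n+2)/(2B)+\beta\le\epsilon$ of the maximum. ∎

## D The Proof of Theorem 3

Matrix norms and inner products are Frobenius. We may assume $D_{\mathcal I},D_S,C_M\ge1$.

### D.1 Whitening and Parameters

Set, in this order,
$$\ell=\log|S|+2,\qquad R=\frac{D_S}{\sqrt\alpha}\ge1,\qquad\Lambda=2D_{\mathcal I}C_MD_S,\qquad\beta=\frac\epsilon{10\Lambda R},$$
$$\sqrt\zeta=\frac{\beta^2\epsilon}{32RC_MD_S},\qquad D=\frac{RD_{\mathcal I}}{\sqrt\zeta},\qquad B_0=\frac{\beta^2}{32D^3},$$
$$B=\frac{\ell^2}{\beta^3B_0},\qquad\rho=\frac{B_0}B,\qquad\eta=\frac{\beta^3B_0}{4\Lambda D^4}.$$

Let $Q=\mathbf E_{\mathcal R}[zz^\top]$, and let $\Sigma_0$ be the covariance of $x$ under the uniform distribution. Define
$$\tilde z=(Q+\zeta I)^{-1/2}z,\qquad\tilde x=\Sigma_0^{-1/2}x,\qquad\tilde M=-(Q+\zeta I)^{1/2}M\Sigma_0^{1/2}.$$
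The reward $r=-L$ equals $\tilde z^\top\tilde M\tilde x$. We have
$$\|\tilde x\|\le R,\qquad\|\tilde z\|\|\tilde x\|\le D,\qquad\mathbf E[\tilde z\tilde z^\top]\preceq I,\qquad\mu:=\|\tilde M\|\le\Lambda.$$
For every matrix $U$, it follows that
$$\mathbf E_I\max_s|\tilde z^\top U\tilde x|\le R\|U\|.\tag{15}$$

In particular, every sampler has cost at most $\mathrm{opt}+2R\mu$. We may thus assume $\mu\ge\epsilon/(2R)$. The target parameter is $\overline W=B\tilde M/\mu$.

Apply (4) to the fast component, and (15) with $U=W-\overline W$. Bound the excess cost of the slow component by $2R\mu$. This gives
$$\mathcal L(W)-\mathrm{opt}\le\frac\mu B\big(\ell+2R\|W-\overline W\|\big)+2\beta R\mu.\tag{16}$$
Since $\ell/B\le\beta$, the right side is at most $7R\Lambda\beta\le\epsilon$ whenever $\|W-\overline W\|\le2\beta B$.

### D.2 Correlation Lower Bound

**Lemma 3.** *Let $g=\beta\rho\mu/B$. For $\|W\|\le B$,*
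$$\langle\nabla\mathcal L(W),W-\overline W\rangle\ge\frac g2\Big(\|W-\overline W\|^2-\beta^2B^2\Big).$$

*Proof.* Let $f(W)=\mathbf E_I\mathbf E_{\phi_W}[r]$. Then
$$-\nabla\mathcal L(W)=(1-\beta)\nabla f(W)+\beta\rho\,(\nabla f)(\rho W),\qquad\langle\nabla f(W),U\rangle=\mathbf E_I\mathrm{Cov}_{\phi_W}(r,\tilde z^\top U\tilde x).$$

*The fast component.* Put $V=\mathbf E_I\mathrm{Var}_{\phi_W}(r)$, so that $\langle\nabla f(W),\overline W\rangle=BV/\mu$. Every distribution $\phi$ on $S$ satisfies
$$\Pr_{s\sim\phi}\big[\log(1/\phi(s))\ge\log|S|+u\big]\le e^{-u}.$$
Hence $\log\phi(s)$ has standard deviation at most $\ell$. For a fixed instance, $\tilde z^\top W\tilde x$ differs from $\log\phi_W$ by a constant. Cauchy–Schwarz gives $\langle\nabla f(W),W\rangle\le\ell\sqrt V$. Therefore
$$\langle\nabla f(W),\overline W-W\rangle\ge\frac{BV}\mu-\ell\sqrt V\ge-\frac{\ell^2\mu}{4B}=-\frac{g\beta^2B^2}4.\tag{17}$$

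*The slow component.* Whitening gives $\nabla f(0)=\mathbf E[\tilde z\tilde z^\top]\tilde M$. So
$$\|\nabla f(0)-\tilde M\|=\|\zeta(Q+\zeta I)^{-1/2}M\Sigma_0^{1/2}\|\le\sqrt\zeta\,C_MD_S\le\beta^2\mu/16.$$
The Hessian of $f$ in unit directions $U,U'$ is the average over $I$ of the joint third central moment of $r$, $\tilde z^\top U\tilde x$ and $\tilde z^\top U'\tilde x$. It is at most $2\mu D^3$ in absolute value. Since $\|\rho W\|\le B_0$, we get $\|(\nabla f)(\rho W)-\tilde M\|\le\beta^2\mu/8$.

Because $\|W\|\le\|\overline W\|=B$, we have $\langle\overline W,\overline W-W\rangle\ge\frac12\|\overline W-W\|^2$ and $\|\overline W-W\|\le2B$. Thus
$$\beta\rho\,\langle(\nabla f)(\rho W),\overline W-W\rangle\ge\frac g2\|\overline W-W\|^2-\frac{g\beta^2B^2}4.$$
Adding $(1-\beta)$ times (17) proves the lemma. ∎

### D.3 Convergence

At a stationary point of $\mathcal L$ on the ball, $\langle\nabla\mathcal L(W),W-\overline W\rangle\le0$. Lemma 3 gives $\|W-\overline W\|\le\beta B$, and (16) proves Part 2.

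For Part 3, draw $I\sim\mathcal R$. Let $t=\rho$ with probability $\beta$, and $t=1$ otherwise. Draw $s,s'$ independently from $\phi_{tW}(\cdot\mid I)$. Then
$$t\,L(s;I)\,\tilde z\,\big(\tilde x(s)-\tilde x(s')\big)^\top$$
is an unbiased estimate of $\nabla\mathcal L(W)$. It uses one cost query and has norm at most $2\mu D^2$.

Projection onto the ball does not increase the distance to $\overline W$. Write $E_k=\mathbf E\|W_k-\overline W\|^2$. Our parameters satisfy $\eta g\le1$ and $4\eta\mu^2D^4\le\beta^3B_0\mu=g\beta^2B^2$. By Lemma 3,
$$E_{k+1}\le(1-\eta g)E_k+\eta g\beta^2B^2+4\eta^2\mu^2D^4\le(1-\eta g)E_k+2\eta g\beta^2B^2.$$
Hence $E_T\le4B^2e^{-\eta gT}+2\beta^2B^2$. Since $\mu\ge\epsilon/(2R)$, the choice
$$T=\Big\lceil\frac{2RB}{\eta\beta\rho\epsilon}\log\frac2{\beta^2}\Big\rceil$$
gives $\mathbf E\|W_T-\overline W\|\le2\beta B$. Taking expectations in (16) proves Part 3. Part 1 follows from the definitions of the parameters. ∎
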